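# Optimal Target Populations for Entire Counterfactual Survival Curves Without Homoscedasticity

Claude

*Autonomous unpublished manuscript*

**Abbreviations:** IPTW, inverse probability of treatment weighting; OW, overlap weighting; PS, propensity score.

**Abstract**

Under homoscedasticity, overlap weighting minimizes the asymptotic variance of a weighted survival contrast at a single time point. A survival curve, however, must describe the same population at every time, and homoscedasticity can fail badly under censoring. We determine the smallest attainable asymptotic error for the entire curve, at every data-generating law with continuous failure and censoring times. The lower bound covers all estimators, including those that choose their target population from the data. A single adaptive weighting procedure attains it at every law, without homoscedasticity, an outcome model, or uniform positivity. The result holds for the maximum error over time, for integrated errors, and for scalar summaries. For the maximum error in a weighted sample, we also find the exact worst-case risk over all failure time distributions. A closed-form estimator attains that risk and has a simultaneous confidence band based on the Kolmogorov distribution. The guarantees extend to fitted logistic propensity and Weibull censoring models.

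## INTRODUCTION

Balancing weights improve precision by moving the target population toward subjects for whom treatments can be compared. Cheng et al. [1] combined them with inverse probability of censoring weights to estimate counterfactual survival functions. For each of their two estimators, they showed that overlap weighting (OW) [2] has the smallest asymptotic pointwise variance among balancing weights, provided a homoscedasticity condition holds. Zeng et al. [3] obtained a parallel result for pseudo-observations. These results leave open what is optimal without homoscedasticity, for the curve as a whole, or among other estimators.

For a scalar outcome, Crump et al. [4] showed that the best population weights each covariate value by its inverse conditional variance. Related criteria have been optimized for several treatments [5, 6], and kernel matching can select the population and the weights together [7]. With censoring, efficient estimators are available for a prespecified population [8, 9], and weights reflecting censoring overlap have been used to learn conditional effects [10]. The closest work is by Tenkorang et al. [11]. They showed that the OW efficiency bound for a restricted mean can be infinite, and proposed censoring-adjusted weights that make it finite. Their aim is regular inference for that scalar, rather than minimal variance.

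Inverse-variance weighting does not solve the problem for a curve. It selects a different population at each time, and the resulting contrasts do not describe the survival of any one population. Moreover, the usual efficiency bounds fix the estimand in advance. They do not directly cover an analyst who chooses the population after seeing the outcomes.

In this article, we derive the exact local minimax risk for the joint choice of a population and a curve, and construct one procedure that attains it at every law (Theorem 1). We then evaluate the worst case in closed form (Theorem 2), giving an analogue for confounded, censored comparisons of the minimax theorem of Dvoretzky, Kiefer and Wolfowitz [12]. Theorem 3 allows estimated scores. All proofs are in the Web Appendices that follow the Discussion.

## METHODS

### *Notation and Estimands*

We observe $n$ independent copies of $(X,A,U,\delta)$. Here $X$ is a Euclidean covariate vector with law $P$, $A$ is a binary treatment, $U=\min(T,C)$, and $\delta=1(T\le C)$. Write $e_1(x)=e(x)$ for the propensity score (PS), $e_0=1-e$, and $K_a(t|x)=\Pr(C\ge t\mid A=a,X=x)$ for the censoring score. Let $F_a(\cdot|x)$ be the conditional law of the potential failure time under treatment $a$. Put $S_a=1-F_a$ and $\Delta(t|x)=S_1(t|x)-S_0(t|x)$. We study the interval $[0,\tau]$.

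As in [1], we assume (A1) consistency and no interference, (A2) conditional exchangeability, and (A3) independence of $T$ and $C$ given $(A,X)$. We also assume:

- (A4) $0<e(x)<1$ and $K_a(\tau|x)>0$ for every $x$. No uniform lower bound is imposed.
- (A5) $F_a(\cdot|x)$ is a continuous distribution on $(0,\infty)$, and $K_a(\cdot|x)$ is continuous on $[0,\tau]$.

The scores $e$ and $K_a$ are known until Theorem 3. The law $\mathbb P=(P,F)$ is otherwise unrestricted.

A tilting function, or *tilt*, $h\ge0$ defines the balancing weights $h(X)/e_A(X)$ and the estimand
$$\Delta_h(t)=E\{h(X)\Delta(t|X)\}/E\{h(X)\}.$$
Inverse probability of treatment weighting (IPTW) uses $h=1$, and OW uses $h=e(1-e)$.

A *procedure* reports both a target population and an estimated curve $\hat\Delta$. Both may depend arbitrarily on the data and on independent randomization. We treat two versions, indexed by $\iota$.

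- **Population version ($\iota=1$).** The procedure reports a tilt $\hat h$. The estimand is $\Delta_{\hat h}$, with $\hat h$ held fixed in the expectations. For a prespecified tilt, this is the estimand of [1].
- **Sample version ($\iota=0$).** The procedure reports a covariate distribution $\hat Q$, typically the weighted sample. The estimand is $\int\Delta(\cdot|x)\,d\hat Q(x)$. This corresponds to conditioning on the covariates, as in [2, 4].

Let $\mathrm{Err}$ be $\hat\Delta$ minus the estimand. If the estimand is undefined, the error counts as infinite. We measure the error by
$$\|f\|=\sup_{l\ge1}|f[\nu_l]|,\qquad f[\nu]=\int_{[0,\tau]}f\,d\nu, \tag{1}$$
where the $\nu_l$ are fixed signed measures of total variation at most 1. Up to scale, this includes the maximum error $\|f\|_\infty$, all $L^p$ errors, the error at one time, and the error in restricted mean survival.

The asymptotic risk over a set $\mathcal P$ of laws is
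$$\overline{\mathcal R}(\mathcal P)=\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\mathbb P\in\mathcal P}E\min\{L,\sqrt n\,\|\mathrm{Err}\|\}.$$
We define $\underline{\mathcal R}$ in the same way with $\liminf$.

The neighborhood $\mathcal N_\epsilon(\mathbb P)$ consists of the laws obtained by replacing each $F_a(\cdot|x)$ with $(1-\epsilon)F_a(\cdot|x)+\epsilon F_a'(\cdot|x)$, for any $F'$ satisfying (A5). In the population version, $P$ may also be replaced with $(1-\epsilon)P+\epsilon P'$.

### *The Efficiency Bound for a Whole Curve*

Define the conditional covariance
$$\Sigma_x(s,t)=\sum_{a=0}^1\frac{S_a(s|x)S_a(t|x)}{e_a(x)}\int_0^{\min(s,t)}\frac{dF_a(u|x)}{S_a(u|x)^2K_a(u|x)}.$$
For a tilt with $Eh=1$ and $Eh^2<\infty$, let $G_h$ be centered Gaussian with covariance
$$\Gamma_h=E\left[h(X)^2\left\{\Sigma_X+\iota\,(\Delta(\cdot|X)-\Delta_h)^{\otimes2}\right\}\right], \tag{2}$$
where $f^{\otimes2}(s,t)=f(s)f(t)$. Put
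$$\rho(h)=E\|G_h\|,\qquad R(\mathbb P)=\inf_h\rho(h). \tag{3}$$
We set $\rho(h)=\infty$ if some $G_h[\nu_l]$ has infinite variance.

Equation (2) is the familiar efficient covariance for a fixed tilt [8, 11, 13]. We will show that $R(\mathbb P)$ cannot be beaten by choosing the population from the data, and that it can be attained without knowing $\mathbb P$.

### *An Adaptive Weighting Procedure*

Let $D=1(\delta=1\text{ or }U\ge\tau)$ indicate complete follow-up, and let $Y(t)=1-\delta\,1(U\le t)$. Given working survival curves $\tilde S_a(\cdot|x)$, put
$$m(u,t)=\tilde S_A(u\vee t|X)/\tilde S_A(u|X),\qquad K(u)=K_A(u|X).$$
The augmented transformation of Robins and Rotnitzky [14] is
$$Y^m(t)=\frac{DY(t)}{K(U\wedge\tau)}+\frac{(1-D)\,m(U,t)}{K(U)}-\int_0^{U\wedge\tau}m(u,t)\,d\{1/K(u)\}.$$
With $\tilde\Delta=\tilde S_1-\tilde S_0$, define
$$\xi(t)=\tilde\Delta(t|X)+\frac{2A-1}{e_A(X)}\{Y^m(t)-\tilde S_A(t|X)\}.$$
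We also use the tilt
$$h^*(x)=\left\{\frac1{e_1(x)K_1(\tau|x)}+\frac1{e_0(x)K_0(\tau|x)}\right\}^{-1}, \tag{4}$$
which is the case $c=1$ of the family in [11].

Enumerate all candidates $(h_k,\tilde S_k)$ of the following form:

- The tilt is $1(h^*\ge1/j)$, for an integer $j$, times a nonnegative rational step function supported on finitely many dyadic cubes.
- The working curves are constant in $x$ on each of finitely many dyadic cubes and on their complement. As functions of $t/\tau$, they are positive, piecewise linear survival curves with rational knots and values.

Candidate $k$ reports the tilt $h_k$, or the sample weighted by $h_k$, together with
$$\hat\Delta_k=\sum_i h_k(X_i)\xi_i\Big/\sum_i h_k(X_i).$$
Define
$$\zeta_k=\begin{cases}h_k(X)\{\xi-\tilde\Delta(\cdot|X)\},&\iota=0,\\ h_k(X)\{\xi-\Delta_{h_k}\},&\iota=1.\end{cases}$$

The procedure has three steps.

1. Set aside a pilot sample of $N$ blocks of $N$ subjects, where $N=\lfloor n^{1/4}\rfloor$.
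2. In each block compute $\|N^{-1/2}\sum_i\chi_i\zeta_{k,i}\|$, with independent random signs $\chi_i$. The pilot estimate $\hat\Delta_k$ replaces $\Delta_{h_k}$ if needed. Average over blocks and divide by the pilot mean of $h_k$, obtaining $\hat r_k$.
3. Among $k\le k_n$ for which the pilot mean of $h_k$ is at least 1, choose the smallest $\hat r_k$. Apply that candidate to the remaining subjects. If none qualifies, report anything.

The sequence $k_n$ grows slowly and does not depend on $\mathbb P$ (Web Appendix 3). Selecting a working model by its estimated precision follows the idea of empirical efficiency maximization [15].

**Theorem 1.** *Assume (A1)–(A5). Fix either version of the estimand and any loss (1).*

*(a) For every procedure, every $\mathbb P$ and every $\epsilon\in(0,1)$,*
$$\underline{\mathcal R}\{\mathcal N_\epsilon(\mathbb P)\}\ge R(\mathbb P).$$

*(b) The adaptive procedure satisfies, for every $\mathbb P$,*
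$$\lim_{\epsilon\downarrow0}\overline{\mathcal R}\{\mathcal N_\epsilon(\mathbb P)\}=R(\mathbb P)<\infty.$$

To see how OW fits in, take the sample version. If $\Sigma_x=\Sigma/\{e(x)(1-e(x))\}$ for a common covariance $\Sigma$, the Cauchy–Schwarz inequality shows that OW minimizes (3) for every loss. At a single time with $\Sigma_x(t,t)>0$, the same inequality gives the inverse-variance tilt of [4], when it is square integrable.

Estimators I and II of [1] use the transformation $Y^m$ with $m\equiv1$ and $m(u,t)=1(u>t)$, respectively. By equation (W2) below, their conditional covariances are at least (2) with $\iota=0$. Thus $R(\mathbb P)$ is no larger than the corresponding conditional risk of either estimator, under any tilt and at any law.

### *Closed-Form Weights for the Worst Case*

An investigator may prefer a population that is specified without an outcome analysis. For the sample weighted by $h^*$, define
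$$W_i=\frac{(2A_i-1)\,h^*(X_i)\,D_i}{e_{A_i}(X_i)\,K_{A_i}(U_i\wedge\tau|X_i)},\qquad \hat\mu(t)=\frac{\sum_iW_i^2Y_i(t)}{\sum_iW_i^2},$$
and
$$\hat\Delta^*(t)=\frac{\sum_iW_i\{Y_i(t)-\hat\mu(t)\}}{\sum_ih^*(X_i)}. \tag{5}$$
These weights satisfy $|W_i|\le1$.

Let $I=Eh^*(X)$. For a Brownian bridge $B$, let
$$\kappa=E\|B\|_\infty=\sqrt{\pi/2}\,\log2\approx0.869,$$
and let $z_\alpha$ be the upper $\alpha$ quantile of $\|B\|_\infty$. For example, $z_{0.05}\approx1.358$.

In the sample version, we add (5) to the list of adaptive candidates. It enters once for each tilt $jh^*$, $j=1,2,\dots$, with $\hat r_k=\kappa(\text{pilot mean of }W^2)^{1/2}/(\text{pilot mean of }h^*)$. Theorem 1 remains valid.

**Theorem 2.** *Assume (A1)–(A5), and use the sample version with maximum error. Fix $P$, and let $\mathcal P$ contain every $F$.*

*(a) For every tilt in (3), $\sup_F\rho(h)=\kappa\{E(h^2/h^*)\}^{1/2}$. The unique minimizer is $h=h^*/I$.*

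*(b) Every procedure has $\underline{\mathcal R}(\mathcal P)\ge\kappa/\sqrt I$. Both (5) and the adaptive procedure have $\overline{\mathcal R}(\mathcal P)=\kappa/\sqrt I$.*

*(c) The band*
$$\hat\Delta^*(t)\pm z_\alpha\Big(\sum_iW_i^2\Big)^{1/2}\Big/\sum_ih^*(X_i),\qquad 0\le t\le\tau,$$
*has asymptotic simultaneous coverage at least $1-\alpha$, uniformly over $F$.*

In particular, OW is worst-case optimal for the whole curve exactly when $(1-e)/K_1(\tau|X)+e/K_0(\tau|X)$ is almost surely constant. This holds when censoring is independent of treatment and covariates. No condition on the outcome is needed.

### *Estimated Propensity and Censoring Scores*

Suppose, as in [1], that the PS is logistic and $K_a(t|x)=\exp\{-t^{\gamma_a}\exp(\theta_a^Tx)\}$. Let $\vartheta$ collect the parameters, and let $\hat\vartheta$ be the maximum likelihood estimator using follow-up through $\tau$. Write $s$ for its likelihood score and $J_\vartheta=Ess^T$.

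Let $\mathcal C$ be a set of laws $(P,F,\vartheta)$ on which the following hold uniformly:

- $\vartheta$ lies in a compact set with $\gamma_a>0$, and $E\exp(c|X|)$ is bounded for each $c>0$.
- The eigenvalues of $J_\vartheta$ are bounded away from zero.
- $\sqrt n(\hat\vartheta-\vartheta)=J_\vartheta^{-1}n^{-1/2}\sum_is_i+o_p(1)$.

**Theorem 3.** *Replace the scores by their fitted values. In the adaptive procedure, fit them separately in the pilot and remaining samples, omit the factor $1(h^*\ge1/j)$, and let $k_n$ depend on $\mathcal C$. Then the upper bounds in Theorems 1(b) and 2(b), and the coverage in Theorem 2(c), hold with laws restricted to $\mathcal C$.*

The lower bounds were proved for procedures that know the scores, so they also apply to procedures that estimate them.

## ANALYTIC EXAMPLES

### *Pointwise and whole-curve optimality*

Consider two equally common strata, with $e=1/2$ and no censoring. In both arms, failure is uniform on $[0,\tau/2]$ in the first stratum and on $[\tau/2,\tau]$ in the second. The pointwise optimal population is the second stratum at early times and the first at late times.

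For the maximum error, a tilt with values $h_1+h_2=2$ has
$$\rho(h)=\sqrt2\,E\max(h_1\|B_1\|_\infty,\,h_2\|B_2\|_\infty),$$
where $B_1$ and $B_2$ are independent bridges. By convexity and symmetry, equal weights are optimal. Either pointwise optimum is strictly worse for the curve.

### *Unequal follow-up*

Suppose that $K_1(\tau|X)=K_0(\tau|X)$, with value 0.9 in half of the overlap population and 0.1 in the other half. By Theorem 2(a), the squared worst-case risk of OW exceeds the minimum by the factor
$$\tfrac12(0.9+0.1)\times\tfrac12(0.9^{-1}+0.1^{-1})=25/9.$$
OW therefore needs about 2.8 times as many subjects for the same guarantee, even with an efficient estimator.

### *The simulation design of Cheng et al.*

In the design of [1], the three normal covariates enter the PS, the treated failure hazard, and the censoring hazard through the respective directions
$$(0.2,0.3,0.3),\qquad(0.4,0.2,0.1),\qquad(-0.3,0.5,0.5).$$
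These directions are linearly independent. Let $h$ be any tilt that is a function of the PS. Fix suitable values of the binary covariates, and restrict the first two indices to a bounded set of positive measure on which $h$ is bounded away from zero. Let $z$ be the third index. For $t>0$ and large $z$,
$$\Sigma_x(t,t)\ge\frac{S_1(t|x)^2\{S_1(t/2|x)-S_1(t|x)\}}{K_1(t/2|x)}\ge c_1\exp(c_2e^z).$$
This is not integrable against a normal density. Hence IPTW, OW and PS trimming all have infinite efficiency bounds in that design, at every $t>0$, whereas $R(\mathbb P)$ is finite. The mechanism is the one identified in [11]. It involves remote covariate values and need not be visible in simulations of moderate size.

## DISCUSSION

We have extended variance optimality for balancing weights from one time point to the whole curve, and from two weighting estimators to all procedures. Homoscedasticity is no longer required. Theorem 1 identifies the best possible error at each law, and Theorem 2 gives a simple estimator with the best possible worst-case error.

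Changing the tilt changes the scientific question. A selected population should therefore be described along with its curve, and precision alone does not establish its clinical relevance.

The results have several limitations. They are asymptotic, and we have not run simulations. The adaptive procedure establishes attainability, but we give no numerical choice of $k_n$, and (5) is the estimator that is ready to compute. The closed form in Theorem 2 concerns the sample version, while Theorem 1 covers both versions. Finally, the scores must be known or correctly modeled. We do not treat nonparametric score estimation, which [9, 11] allow for prespecified weighting schemes.

## WEB MATERIAL

### *Web Appendix 1: Preliminaries*

For covariances, $\preceq$ denotes the positive semidefinite order, and $\Sigma[\nu]=\iint\Sigma\,d\nu\,d\nu$. We use Anderson's inequality [16]: if $Z$ is a centered Gaussian vector and $\ell\ge0$ has symmetric convex sublevel sets, then $E\ell(a+Z)\ge E\ell(Z)$ for every $a$. In particular, enlarging a Gaussian covariance cannot decrease the mean or the tail probabilities of a seminorm.

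**Variance identities.** Suppress $x$. For a signed measure $\nu$ on $[0,\tau]$, put
$$\phi(s)=\nu([0,s)),\qquad\bar\phi_a(u)=E_a\{\phi(T)\mid T>u\}.$$
Then $S_a[\nu]=E_a\phi(T)$, and $\phi=\bar\phi_a$ beyond $\tau$. Continuity of $F_a$ gives
$$d(S_a\bar\phi_a^2)=\{(\phi-\bar\phi_a)^2-\phi^2\}\,dF_a.$$
Integrating yields the identity of Efron and Johnstone [17],
$$\int_u^\infty(\phi-\bar\phi_a)^2dF_a=\min_c\int_u^\infty(\phi-c)^2dF_a.$$
Define the measure $\pi_a$ by $\pi_a([0,u])=1/K_a(u)$. It has a unit atom at zero. Fubini's theorem gives
$$\Sigma_x[\nu]=\sum_a\int_0^\tau\frac{(\phi-\bar\phi_a)^2}{e_aK_a}\,dF_a
=\sum_a\frac1{e_a}\int_{[0,\tau]}\left\{\min_c\int_u^\infty(\phi-c)^2dF_a\right\}\pi_a(du). \tag{W1}$$

Let $M^c$ be the censoring martingale. Since $D/K(U\wedge\tau)=1-\int_0^\tau dM^c/K$,
$$Y^m(t)=1(T>t)-\int_0^\tau\{1(T>t)-m(u,t)\}\,\frac{dM^c(u)}{K(u)}.$$
The integral is a mean-zero martingale integral conditional on $(X,A,T)$. Thus $E(\xi\mid X)=\Delta(\cdot|X)$ for any working curves. The martingale isometry gives
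$$\operatorname{Var}(Y^m[\nu]\mid A=a,X)=\operatorname{Var}_a\phi+\int_0^\tau\!\!\int_u^\infty\{\phi-m(u,\cdot)[\nu]\}^2\,dF_a\,d\{1/K_a(u)\}. \tag{W2}$$
This is minimized at $\tilde S=S$. For that choice, (W1) shows that $\operatorname{Cov}(\xi\mid X)=\Sigma_X$.

**Gaussian approximation.** Let $V(f)$ be $|f(0)|$ plus the total variation of $f$ on $[0,\tau]$. For a random function $\zeta$, put $\mathcal G(\zeta)=E\|G\|$, where $G$ is centered Gaussian with covariance $E\zeta^{\otimes2}$. Realizing these processes from one isonormal process shows that $\mathcal G$ is a seminorm in $\zeta$.

**Lemma 1.** *Let $\zeta,\zeta_1,\dots,\zeta_n$ be independent, identically distributed, right-continuous random functions with $EV(\zeta)^3\le b^3$. Put $\mathbb G_n=n^{-1/2}\sum_i(\zeta_i-E\zeta)$. Uniformly over such laws:*

*(i) the bounded Lipschitz distance, for $\|\cdot\|_\infty$, between $\mathbb G_n$ and the centered Gaussian process with the same covariance tends to zero;*

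*(ii) $E\|\mathbb G_n\|_\infty^2$ and $\mathcal G(\zeta)^2$ are at most a constant times $b^2$;*

*(iii) $\mathcal G(\zeta)\to0$ as $\sup_tE\zeta(t)^2\to0$.*

*Proof.* Consider the evaluation maps $f\mapsto f(t)$, with envelope $V(f)$. Use the Jordan decomposition $f(t)=f(0)+f^+(t)-f^-(t)$. Each family $\{f\mapsto f^\pm(t)\}$ is totally ordered, and hence is a VC-subgraph class. The evaluation class therefore has polynomial uniform covering numbers. Right-continuity makes it pointwise measurable, and the envelope is uniformly square integrable. The assertions follow from the uniform Donsker theorem, the maximal inequality, and Dudley's entropy bound [18, Theorems 2.8.3 and 2.14.1, Corollary 2.2.8]. ∎

### *Web Appendix 2: Proof of Theorem 1(a)*

We adapt the Bayesian argument for local minimax bounds [19]. The submodel is built so that the effect changes by exactly the same amount at every covariate value in a cell. This prevents a reported population from gaining precision by concentrating within that cell.

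Write $\phi_l$ for the function associated with $\nu_l$. If every $\phi_l$ is constant on $(0,\infty)$, then $R=0$. Otherwise, reorder them so that $\phi_1$ is nonconstant.

**Step 1: Removing degeneracy.** Let $F^0$ be the unit exponential law, and put $F^\epsilon_a=(1-\epsilon)F_a+\epsilon F^0$. By (W1), $\Sigma_x(F^\epsilon)\succeq(1-\epsilon)\Sigma_x(F)$. The conditional effect is multiplied by $1-\epsilon$. Therefore
$$R(P,F^\epsilon)\ge(1-\epsilon)R(P,F).$$
We will prove the lower bound $R(P,F^\epsilon)$ using laws whose densities relative to $(P,F^\epsilon)$ tend uniformly to 1. These laws eventually lie in $\mathcal N_{2\epsilon}(P,F)$. Since the neighborhoods are nested, letting $\epsilon\downarrow0$ will finish the proof.

From now on, write $F$ for $F^\epsilon$. Then $F_a\ge\epsilon F^0$ as measures, and the cumulative hazard satisfies $\Lambda_a(\tau)\le\tau+\log(1/\epsilon)$.

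**Step 2: Finite approximation.** In the first expression in (W1), replace $e_aK_a$ by $\max(e_aK_a,1/k)$. Let $\Gamma_h^k$ and $G_h^k$ be the resulting covariance and Gaussian variables. Define
$$\rho_k(h)=E\max_{l\le k}|G_h^k[\nu_l]|,\qquad R_k=\inf_h\rho_k(h).$$
Monotone convergence and Anderson's inequality give $\rho_k(h)\uparrow\rho(h)$. We claim that $R_k\uparrow R$.

Suppose that $\lim R_k<\infty$, since otherwise the claim is immediate. The clipped conditional variance for $\nu_1$ is at least $\epsilon\operatorname{Var}_{F^0}\phi_1$. This is positive because $\phi_1$ is left-continuous and nonconstant. Hence $\rho_k(h)\ge c\|h\|_{L^2(P)}$, with $c>0$ independent of $k$.

Choose $h_k$ with $\rho_k(h_k)\le R_k+1/k$. A subsequence converges weakly in $L^2(P)$ to some $h\ge0$ with $Eh=1$.

Fix $j$. If the centering $\Delta_h$ in (2) is held fixed, then $\rho_j$ is a continuous seminorm of the tilt, by the isonormal representation. It is therefore weakly lower semicontinuous. Replacing the centering $\Delta_{h_k}$ with $\Delta_h$ changes $\rho_j(h_k)$ by at most
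$$\|h_k\|_{L^2(P)}\sum_{l\le j}|(\Delta_{h_k}-\Delta_h)[\nu_l]|,$$
which tends to zero by weak convergence. Thus, along the subsequence,
$$\rho_j(h)\le\liminf_k\rho_j(h_k)\le\lim_kR_k.$$
Letting $j\to\infty$ proves the claim.

**Step 3: A parametric submodel.** Fix $k$. Let $\phi$ now be a vector formed from a basis, modulo constants, of $\phi_1,\dots,\phi_k$. Put $d(x)=E_1\phi-E_0\phi$. The first $k$ contrasts are fixed linear functions of this vector. Define
$$\Omega_x=\sum_a\int_0^\tau\frac{(\phi-\bar\phi_a)^{\otimes2}}{\max(e_aK_a,1/k)}\,dF_a.$$
These matrices are uniformly bounded. They are also uniformly positive definite, because $\Omega_x\succeq\epsilon\operatorname{Cov}_{F^0}\phi$. Set
$$b_a(u)=(2a-1)\,\Omega_x^{-1}\frac{\phi(u)-\bar\phi_a(u)}{\max\{e_aK_a(u),1/k\}}\,1(u\le\tau),\qquad
g_a(s)=b_a(s)-\int_0^sb_a\,d\Lambda_a.$$
The functions $g_a$ are bounded uniformly in $x$. Fubini's theorem gives
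$$E_ag_a=0,\qquad E_a(g_a\mid T>u)=-\int_0^ub_a\,d\Lambda_a,\qquad E_a(\phi g_a^T)=\int(\phi-\bar\phi_a)b_a^T\,dF_a.$$
Consequently,
$$E_1(\phi g_1^T)-E_0(\phi g_0^T)=\mathrm{Id}. \tag{W3}$$
The conditional expectation of $g_A(T)$ given the observed data is $\delta b_A(U)-\int_0^Ub_A\,d\Lambda_A$. Given $X=x$, it has mean zero and covariance
$$\sum_ae_a\int b_a^{\otimes2}K_a\,dF_a\preceq\Omega_x^{-1}. \tag{W4}$$

Fix a small $\eta>0$. Partition the covariate space into finitely many cells $\mathcal X_j$, with probabilities $p_j>0$, so that
$$\Omega_x\preceq(1+\eta)\Omega_{x'},\qquad|d(x)-d(x')|\le\eta$$
whenever $x,x'$ lie in the same cell and outside a fixed null set. This is possible by the uniform bounds above, after merging null cells into a cell of positive probability.

For $\omega=(\alpha_j,\beta_j)_j$, define on $\mathcal X_j$
$$dF_a^\omega=(1+n^{-1/2}\alpha_j^Tg_a)\,dF_a,\qquad
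dP^\omega=\Big\{1+n^{-1/2}\Big(\beta_j-\sum_ip_i\beta_i\Big)\Big\}dP.$$
In the sample version, omit the parameters $\beta_j$. By (W3), the effect on $\mathcal X_j$ is exactly $d(x)+n^{-1/2}\alpha_j$, including at points in the null set.

The scores for different $\alpha_j$ have disjoint supports and are orthogonal to functions of $X$. By (W4), the information matrix satisfies $J\preceq\bar J$. Here $\bar J$ is block diagonal, with blocks $\int_{\mathcal X_j}\Omega_x^{-1}dP$ and, when $\iota=1$, $p_j$.

Let $Q$ be the reported distribution, or the normalization of $\hat h\,dP$. Put $q_j=Q(\mathcal X_j)$. Let $d_j$ be the $Q$-mean of $d$ within cell $j$, and let $\bar d=\sum_jq_jd_j$. These are all functions of the report and the fixed central law.

Uniformly over reports and bounded $\omega$, the vector estimand equals
$$\bar d+n^{-1/2}H\omega+O(n^{-1}),\qquad H\omega=\sum_jq_j\{\alpha_j+\iota\beta_j(d_j-\bar d)\}.$$
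Let $h_q=q_j/p_j$ on $\mathcal X_j$. Then
$$H\bar J^{-1}H^T=\sum_jq_j^2\left\{\Big(\int_{\mathcal X_j}\Omega_x^{-1}dP\Big)^{-1}+\iota\,\frac{(d_j-\bar d)^{\otimes2}}{p_j}\right\}
\succeq(1-c_1\eta)\,\Gamma_{h_q}^k, \tag{W5}$$
where $c_1$ does not depend on the partition or the report.

To verify (W5), note that the inverse matrix is at least $\Omega_x/\{(1+\eta)p_j\}$ for almost every $x\in\mathcal X_j$. When $\iota=1$, $Q$ is absolutely continuous with respect to $P$, so $d_j-\bar d$ is within $2\eta$ of $d(x)-E(h_qd)$. The resulting error in the outer product is $O(\eta)$, and is absorbed by the uniform positive definiteness of $\Omega_x$. Averaging over each cell gives (W5).

**Step 4: The Bayes risk.** Let $Z_n$ be the normalized score at $\omega=0$. The scores are bounded, so $Z_n\Rightarrow Z\sim N(0,J)$. The sample likelihood ratio differs from
$$\mathcal L_n(\omega)=\exp(\omega^TZ_n-\omega^TJ\omega/2)$$
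by $o(1)$ in $L^1$, uniformly for bounded $\omega$. Indeed, Taylor expansion shows that their ratio tends to 1 in probability, and both are bounded in $L^2$.

Take the prior $\Pi=N(0,\lambda^2\mathrm{Id})$, with $\lambda$ so large that $(J+\lambda^{-2}\mathrm{Id})^{-1}\succeq(1+\eta)^{-1}\bar J^{-1}$. We can write
$$\mathcal L_n(\omega)\,\Pi(d\omega)=w(Z_n)\,\Pi(d\omega\mid Z_n).$$
Here $w$ is continuous with $Ew(Z)=1$, and $\Pi(\cdot\mid z)$ is normal with covariance $(J+\lambda^{-2}\mathrm{Id})^{-1}$ and mean linear in $z$.

Conditional on the data and any randomization, $H$ and the estimate are fixed. Anderson's inequality and (W5) show that the posterior mean of the truncated loss, for the linearized estimand, is at least
$$a_L=\inf_qE\min\Big\{L,\;(1-c_2\eta)^{1/2}\max_{l\le k}|G_{h_q}^k[\nu_l]|\Big\}.$$
Restrict the prior integral to $|\omega|\le r$ and the data to $|Z_n|\le r'$. The limiting lower maximum risk, truncated at $L$, is then at least
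$$E\{w(Z)1(|Z|\le r')\}\Big\{a_L-L\sup_{|z|\le r'}\Pi(|\omega|>r\mid z)\Big\}.$$
Letting $r\to\infty$ and then $r'\to\infty$ gives $a_L$.

The covariances $\Gamma_{h_q}^k$ are bounded over the finite simplex of $q$. Therefore $\lim_La_L\ge(1-c_2\eta)^{1/2}R_k$. Now let $\eta\downarrow0$ and $k\to\infty$, and apply Steps 2 and 1. ∎

### *Web Appendix 3: Proof of Theorem 1(b)*

**Step 1: One candidate.** Put $r_k(\mathbb P)=\mathcal G(\zeta_k)/Eh_k$. The function $m(u,\cdot)$ is monotone with values in $[0,1]$, and $h_k/h^*$ is bounded. Hence $V(\zeta_k)$ is bounded by a constant depending only on $k$.

The error of candidate $k$ is $\sum_i\psi_i/\sum_ih_k(X_i)$, where
$$\psi=\zeta_k-E(\zeta_k\mid X)\quad(\iota=0),\qquad\psi=\zeta_k\quad(\iota=1).$$
In both cases $E\psi=0$, $V(\psi)$ is bounded, and $E\psi^{\otimes2}\preceq E\zeta_k^{\otimes2}$. Lemma 1 and Anderson's inequality give, for every $L$,
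$$\limsup_n\sup_{\mathbb P:\,Eh_k\ge1/2}\Big[E\min\{L,\sqrt n\|\mathrm{Err}_k\|\}-r_k(\mathbb P)\Big]\le0. \tag{W6}$$
Removing the $o(n)$ pilot subjects does not affect this bound.

Next apply Lemma 1 to $\chi\zeta_k$. Each pilot block statistic has mean $\mathcal G(\zeta_k)+o(1)$ and bounded variance. Replacing $\Delta_{h_k}$ by its pilot estimate changes their average by at most
$$O_p(1)\,\|\hat\Delta_k-\Delta_{h_k}\|_\infty=o_p(1).$$
Chebyshev's inequality therefore gives
$$\hat r_k-r_k(\mathbb P)\to0\quad\text{in probability, uniformly over }Eh_k\ge1/2. \tag{W7}$$
The pilot mean of $h_k$ is consistent uniformly over all laws. Web Appendix 4 verifies (W6) and (W7) for the candidates based on (5).

**Step 2: Selection.** Choose $k_n\to\infty$ so slowly that these three uniform approximations hold simultaneously for all $k\le k_n$ and $L\le k_n$. Such a sequence exists by diagonalization and does not depend on $\mathbb P$.

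With probability tending uniformly to 1, every $k\le k_n$ with $Eh_k\ge2$ qualifies for selection, and none with $Eh_k<1/2$ does. Condition on the pilot sample, which is independent of the remaining subjects. Equations (W6) and (W7) then give, for every fixed $k$ and $L$,
$$\limsup_n\sup_{\mathbb P:\,Eh_k\ge2}\Big[E\min\{L,\sqrt n\|\mathrm{Err}\|\}-r_k(\mathbb P)\Big]\le0. \tag{W8}$$

**Step 3: Approximating the optimum.** Fix $\mathbb P$ and a tilt $h$ with $\rho(h)<\infty$. Put
$$h^{(j)}=\min(h,j)\,1(|x|\le j,\ h^*\ge1/j).$$
Let $\zeta^{(j)}$ be defined as $\zeta_k$ was, using $h^{(j)}$ and the true survival curves. It has bounded $V$, so $R(\mathbb P)$ is finite, as one sees by applying Lemma 1(ii) to any nonzero tilt of this truncated form.

If we retain the centering $\Delta_h$, the covariance of $\zeta^{(j)}$ is at most $\Gamma_h$, by (W2). Changing the centering to $\Delta_{h^{(j)}}$ costs at most
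$$\|h\|_{L^2(P)}\|\Delta_{h^{(j)}}-\Delta_h\|_\infty\to0.$$
Since $Eh^{(j)}\to1$,
$$\limsup_j\mathcal G(\zeta^{(j)})/Eh^{(j)}\le\rho(h).$$

Fix $j$. Candidate tilts can approximate $h^{(j)}$ in probability, while remaining bounded by $j$ and supported in a fixed bounded subset of $\{h^*\ge1/j\}$. The map $x\mapsto S_a(\cdot|x)$ takes values in the separable space $C[0,\tau]$. Candidate working curves can therefore approximate it in maximum norm, in probability.

For $u\le U\wedge\tau$, the true and working versions of $m(u,t)$ differ by at most
$$2\|\tilde S_A(\cdot|X)-S_A(\cdot|X)\|_\infty\big/S_A(U\wedge\tau|X).$$
The denominator is positive almost surely. Along these candidates, $\|\zeta_k-\zeta^{(j)}\|_\infty\to0$ in probability, with $V(\zeta_k-\zeta^{(j)})$ bounded. Lemma 1(iii) gives $\mathcal G(\zeta_k-\zeta^{(j)})\to0$.

The value $r_k$ is unchanged by rescaling $h_k$. Thus, for each $\eta>0$, some candidate satisfies $Eh_k>2$ and $r_k(\mathbb P)\le R(\mathbb P)+\eta$.

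**Step 4: Neighborhoods.** The observed-data distribution under any $\mathbb P'\in\mathcal N_\epsilon(\mathbb P)$ is a mixture giving weight $(1-\epsilon)^2$ to the distribution under $\mathbb P$. By Lemma 1(ii), the other component adds at most $O(\sqrt\epsilon)$ to $\mathcal G(\zeta_k)$. Both $Eh_k$ and $\Delta_{h_k}$ change by $O(\epsilon)$. Hence
$$\sup_{\mathbb P'\in\mathcal N_\epsilon(\mathbb P)}r_k(\mathbb P')\le r_k(\mathbb P)+O(\sqrt\epsilon).$$
Apply (W8), and let $\epsilon\downarrow0$ and then $\eta\downarrow0$. This proves the upper bound, and part (a) gives equality. ∎

### *Web Appendix 4: Proof of Theorem 2*

**Part (a).** Put $v=E(h^2/h^*)$, and first suppose $v<\infty$. Equation (W1) gives
$$\Gamma_h[\nu]\le E\sum_a\frac{h^2\operatorname{Var}_a(\phi\mid X)}{e_aK_a(\tau|X)}\le v\operatorname{Var}_{\bar F}\phi.$$
Here $\bar F$ is the mixture of the laws $F_a(\cdot|X)$ with weights $h^2/\{v\,e_aK_a(\tau|X)\}$. The right side is the variance of $\sqrt v\,(B\circ\bar F)[\nu]$. Therefore $\rho(h)\le\kappa\sqrt v$.

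Conversely, let every $F_a(\cdot|x)$ be uniform on $[\tau-\eta,\tau]$. Define $h_\eta^*$ by (4), with $\tau-\eta$ in place of $\tau$. Retaining only $u\le\tau-\eta$ in (W1) gives
$$\Sigma_x[\nu]\ge\operatorname{Var}_F(\phi)/h_\eta^*(x).$$
Since $F$ ranges over all of $[0,1]$,
$$\rho(h)\ge\kappa\{E(h^2/h_\eta^*)\}^{1/2}\ge\kappa(Eh_\eta^*)^{-1/2}. \tag{W9}$$
Let $\eta\downarrow0$ in the first inequality. Monotone convergence proves the formula, including when $v=\infty$. The equality condition in Cauchy–Schwarz identifies the unique minimizer.

**Parts (b) and (c).** Apply Theorem 1(a) at the laws used in (W9). Since $Eh_\eta^*\to I$, this gives the lower bound in (b).

For the upper bound, conditional independence of censoring gives
$$E(W\mid X)=0,\qquad E\{WY(t)\mid X\}=h^*(X)\Delta(t|X),\qquad E|W|=2I.$$
Writing $\sigma^2=EW^2$, it also gives
$$4I^2\le\sigma^2\le E\sum_a\frac{(h^*)^2}{e_aK_a(\tau|X)}=I.$$
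Put $\mu(t)=E\{W^2Y(t)\}/\sigma^2$ and
$$\psi=W(Y-\mu)-h^*(X)\Delta(\cdot|X).$$
By Lemma 1, $\|\hat\mu-\mu\|_\infty=o_p(1)$ and $\sum_iW_i=O_p(\sqrt n)$. Hence
$$\sqrt n\,\mathrm{Err}=I^{-1}n^{-1/2}\sum_i\psi_i+o_p(1)$$
in maximum norm. This holds uniformly over laws with $I$ bounded away from zero.

The function $\psi$ is $W(Y-\mu)$ minus its conditional mean given $X$. Since $Y(s)Y(t)=Y(s\vee t)$,
$$E\psi^{\otimes2}\preceq E\{W^2(Y-\mu)^{\otimes2}\}=\big[\sigma^2\{\mu(s\vee t)-\mu(s)\mu(t)\}\big]_{s,t}. \tag{W10}$$
The last expression is the covariance of $\sigma B\circ\mu$.

Lemma 1 and Anderson's inequality prove (W6) with $r_k=\kappa\sigma/I\le\kappa/\sqrt I$. The law of large numbers proves (W7). This gives the upper bound for (5). Applying (W8) to a candidate $jh^*$ with $jI\ge2$ gives it for the adaptive procedure.

Finally, (W10) bounds the tail probabilities of the Gaussian approximation by those of $\sigma\|B\|_\infty$. The distribution of $\|B\|_\infty$ is continuous, and $\sigma$ and $I$ are estimated uniformly consistently. This proves (c). ∎

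### *Web Appendix 5: Proof of Theorem 3*

We use the projection argument for estimated weights [20]. All remainders below are uniform over $\mathcal C$.

For a fixed candidate, let $\psi_\vartheta$ be the summand $\psi$ of Web Appendix 3 or 4, viewed as a function of the score parameters. For (5), hold $\mu$ fixed but let both $W$ and $h^*$ vary. If $P$ and $F$ are held fixed, then
$$E_{\vartheta'}\psi_{\vartheta'}=0\quad\text{for every }\vartheta'. \tag{W11}$$

On a fixed neighborhood of the compact parameter set, $V(\psi_\vartheta)$ is bounded. Its first two parameter derivatives have $V$-norm at most $c_1\exp(c_2|X|)$. We check this for the two kinds of candidate.

- For (5), $|W|$ and $h^*$ are at most 1. The first two derivatives of $\log e_a$, $\log K_a$ and $\log h^*$ have the stated exponential bound, because $u^\gamma|\log u|^j$ is bounded on $(0,\tau]$.
- For the other candidates, $X$ is restricted to a bounded set. There $1/e_a$, $1/K_a$ and their parameter derivatives are bounded. The derivatives of $d(1/K_a)/du$ are dominated by a constant times $u^{\gamma_{\min}-1}(1+|\log u|^2)$, which is integrable.

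The score $s$ is the conditional expectation of the logistic and Weibull scores given the observations through $\tau$. It therefore has uniformly bounded moments of every order. Differentiability in quadratic mean also passes from the logistic and Weibull models to these observations. Differentiating (W11) gives $E\dot\psi_\vartheta=-E(\psi_\vartheta s^T)$.

Taylor expansion, Lemma 1(ii) applied to $\dot\psi_\vartheta$, and the assumed expansion of $\hat\vartheta$ now yield
$$n^{-1/2}\sum_i\psi_{\hat\vartheta,i}=n^{-1/2}\sum_i\{\psi_{\vartheta,i}-E(\psi_\vartheta s^T)J_\vartheta^{-1}s_i\}+o_p(1)$$
in maximum norm. The new summand satisfies Lemma 1. It is a residual from an orthogonal projection, so its covariance is at most $E\psi_\vartheta^{\otimes2}$.

The same derivative bounds show that the fitted normalizers, $\hat\mu$ and $n^{-1}\sum_iW_i^2$ remain consistent, and that the fitted $\sum_iW_i$ is $O_p(\sqrt n)$. Thus (W6) and the coverage argument remain valid.

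The pilot estimate of $\vartheta$ has error $O_p(N^{-1})$. It changes the average block statistic by $O_p(N^{-1/2})$, so (W7) also remains valid. Finally, $h^*$ is continuous and positive, and hence bounded below on bounded sets. Omitting $1(h^*\ge1/j)$ therefore preserves the approximation in Step 3 of Web Appendix 3. The remaining steps are unchanged. ∎
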